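# A Short Proof of the Decomposition Theorem for Weighted Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Kakimura and Kamiyama proved that weighted matroid intersection with non-negative integer weights at most $W$ reduces to $W$ unweighted instances. They also proved that $O(\epsilon^{-1}\log r)$ unweighted instances suffice for a $(1-\epsilon)$-approximation, where $r$ is the smaller of the two ranks. We give one short proof of both statements.

We show that $m$ unweighted instances solve the problem exactly whenever the weight is a positive combination of the characteristic vectors of an increasing chain of $m$ sets, with each coefficient an integer multiple of the next. Integer weights have this form with $m=W$. Arbitrary non-negative weights can be rounded to this form with $m=O(\epsilon^{-1}\log r)$. The proof uses no relaxed optimality condition and no scaling analysis, and it allows the unweighted algorithm to return any optimal solution. We also recover the original running times for general, graphic and linear matroids, under the original input conventions and with randomization in the linear case.

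**Keywords** Matroid Intersection, Weight Splitting, Exact Algorithms, Approximation Algorithms

## 1 Introduction

An instance of the *weighted matroid intersection problem* consists of matroids $\mathbf M_1,\mathbf M_2$ on a set $S$ and a weight $w\colon S\to\mathbb R_{\ge0}$. It asks for a set $I$, independent in both matroids, that maximizes $w(I)=\sum_{e\in I}w(e)$. The *unweighted* problem maximizes $|I|$ instead. Both were solved by Edmonds [6], but the unweighted problem has faster algorithms, so it is useful to reduce the first to a few instances of the second. Kao, Lam, Sung and Ting [18] did this for bipartite matching, and Huang, Kakimura and Kamiyama [14] did it for arbitrary matroids.

We write $n=|S|$ and $W=\max_e w(e)$. The smaller rank of the two matroids is $r$, and the largest size of a common independent set is $r_*\le r$. Loops of $\mathbf M_1$ and $\mathbf M_2$ are deleted in advance, and we assume $W>0$. Logarithms in $O$-bounds are read as at least $1$.

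### 1.1 Our Contribution

We give a new proof of the main theorem of [14].

**Theorem 1** *(a) If $w$ is integral, a maximum-weight common independent set can be found by solving $W$ unweighted instances.*

*(b) For $0<\epsilon<1$, a $(1-\epsilon)$-approximate solution can be found by solving $O(\epsilon^{-1}\log r)$ unweighted instances.*

*Each instance has at most $n$ elements, and its two ranks are at most those of $\mathbf M_1$ and $\mathbf M_2$. The reduction itself makes $O(nr)$ independence queries to $\mathbf M_1,\mathbf M_2$ per instance.*

Sections 2–4 contain the reduction and its correctness proof. The only fact about matroid intersection used there is Edmonds' theorem for the unweighted problem. Section 5 counts the queries and derives the bounds in Table 1, all of which are due to [14].

**Table 1** Running times. The exact bounds assume integer weights. Here $\tau$ is the cost of forming and answering one independence query, and $\omega$ is the matrix multiplication exponent. The linear bounds are Monte Carlo and count operations in a sufficiently large extension field.

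| Input | Exact | $(1-\epsilon)$-approximate |
|---|---|---|
| Independence oracles | $O(\tau Wnr^{1.5})$ | $O(\tau\epsilon^{-1}nr^{1.5}\log r)$ |
| Two graphs on $O(r)$ vertices | $O(W\sqrt r\,n\log r)$ | $O(\epsilon^{-1}\sqrt r\,n\log^2 r)$ |
| Two $r\times n$ matrices over one field | $O(nr\log r_*+Wnr_*^{\omega-1})$ | $O(nr\log r_*+\epsilon^{-1}nr_*^{\omega-1}\log r_*)$ |

### 1.2 Our Technique

The framework is that of [14]. Elements enter in order of decreasing weight, and each round solves an unweighted instance defined by a weight splitting in the sense of Frank [8]. Three changes shorten the argument.

First, we split only the part of the weight that has been processed so far. The current solution is then exactly optimal for both halves after every round. This replaces the near-optimality condition of [14] and makes the two matroids symmetric.

Second, we do not follow the invariant through the unweighted algorithm. We take any optimal unweighted solution and move it towards the previous solution by single exchanges. This restores the invariant.

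Third, a round may add any amount $\delta$ that divides all the earlier amounts, and the result is still exact. Approximation therefore needs only one rounding of the input. In [14] it is a separate scaling algorithm, which adjusts the weights between phases and is analyzed in six further lemmas.

### 1.3 Relation to Other Algorithms

With unit steps, our algorithm is that of [14] up to a shift of the second weight and the exchange step. The idea of halving the step together with the weight level comes from Duan and Pettie [4] and is also used in [14].

Lemma 1 is standard. The calculation in Lemma 3(ii) is essentially the weight adjustment in Frank's short proof of the weight-splitting theorem [9]; see also Sakaue and Oki [20] and Ene and Nguyen [7]. The exchange in Lemma 2 is the one behind the matroid Mendelsohn–Dulmage theorem of Kundu and Lawler [19]. Our contribution is to combine these so that one induction gives both parts of Theorem 1.

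Later work has obtained different guarantees. Chekuri and Quanrud [1] refine the scaling algorithm of [14] so that it works with approximate augmentation. Dudeja and Grilnberger [5] give a reduction that accepts any approximate unweighted algorithm, but it enlarges the instances by a factor exponential in $1/\epsilon$. The auction algorithms of Huang and Kobayashi [15] and Terao [22], and the exact scaling algorithm of [7], treat weights directly. Several of these algorithms improve on the first row of Table 1 in wide parameter ranges, but they are not reductions of the kind in Theorem 1.

### 1.4 Application: rank-maximal matroid intersection

Suppose that the elements are divided into $R$ priority classes. We want as many elements as possible from the first class, then from the second, and so on. This extends rank-maximal matching [17], and [14] solves it by a third algorithm that uses $R$ unweighted instances. Here it is another special case of the same algorithm.

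### 1.5 Outline

Section 2 proves two elementary lemmas. Sections 3 and 4 treat parts (a) and (b) of Theorem 1. Section 5 gives the implementations, and Section 6 gives the application.

## 2 Preliminaries

### 2.1 Matroids

We use standard terminology [21]. We write $\mathbf M|X$ for restriction, $\mathbf M/X$ for contraction, $\mathrm{rk}$ for rank, and $\chi_X$ for the characteristic vector of $X$.

Let $\mathbf M$ be a matroid on $S$ and let $p\colon S\to\mathbb R_{\ge0}$. An independent set is *$p$-maximum* if no independent set has larger $p$-weight. The sets $\{p\ge t\}=\{e\in S\mid p(e)\ge t\}$ are the *level sets* of $p$. Define
$$\mathbf M^p=\bigoplus_{t\in p(S)}\bigl(\mathbf M|\{p\ge t\}\bigr)/\{p>t\}. \tag{1}$$
We call the summand indexed by $t$ the *block* of value $t$.

**Lemma 1** *(i) The bases of $\mathbf M^p$ are the $p$-maximum bases of $\mathbf M$.*

*(ii) Suppose that all values of $p$ are integer multiples of $\delta>0$, and let $A\subseteq S$. Then some base of $\mathbf M$ is both $p$-maximum and $(p+\delta\chi_A)$-maximum.*

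*Proof* Say that a base $B$ *fills* $X$ if $|B\cap X|=\mathrm{rk}(X)$. For any chain of sets, some base fills all its members: extend an independent set along the chain. Since
$$p(B)=\int_0^\infty|B\cap\{p\ge t\}|\,dt\le\int_0^\infty \mathrm{rk}(\{p\ge t\})\,dt,$$
a base is $p$-maximum exactly when it fills all level sets of $p$. By the definition of contraction, filling these sets from the smallest to the largest means choosing a base of each block. This proves (i).

For (ii), put $p'=p+\delta\chi_A$. For every multiple $t$ of $\delta$ we have
$$\{p\ge t\}\subseteq\{p'\ge t\}\subseteq\{p\ge t-\delta\}.$$
So the level sets of $p$ and $p'$ form a single chain, and some base fills them all. □

### 2.2 Matroid Intersection

Let $\mathbf N_1,\mathbf N_2$ be matroids on a set $E$. A common independent set of maximum cardinality is called *largest*. Edmonds' theorem [6] states that there is a partition $(A_1,A_2)$ of $E$, with parts possibly empty, such that $\mathrm{rk}_{\mathbf N_1}(A_1)+\mathrm{rk}_{\mathbf N_2}(A_2)$ equals this maximum cardinality. We call such a partition a *cover*. For every cover and every largest common independent set $J$,
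$$|J\cap A_\ell|=\mathrm{rk}_{\mathbf N_\ell}(A_\ell)\qquad(\ell=1,2), \tag{2}$$
because "$\le$" holds for each $\ell$ and the two sides have the same sum.

A cover can be computed from any such $J$ by one reachability search in the *auxiliary graph* of $J$ [21, Section 41.2]. This graph records which sets $J+e$ and $J+e-f$, for $e\notin J$ and $f\in J$, are independent in each matroid.

**Lemma 2** *Let $I$ be a common independent set of $\mathbf N_1,\mathbf N_2$. At most $|I|$ single exchanges turn any largest common independent set into a largest one $J$ such that*
$$J+e\text{ is dependent in both }\mathbf N_1\text{ and }\mathbf N_2\text{ for every }e\in I\setminus J. \tag{3}$$

*Proof* Let $J$ be largest, and suppose that $J+e$ is independent in one of the matroids for some $e\in I\setminus J$. As $J$ is largest, $J+e$ contains a unique circuit of the other matroid. This circuit is not contained in $I$, so it has an element $f\in J\setminus I$. Then $J+e-f$ is a largest common independent set with one more element of $I$. Repeat until (3) holds. □

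## 3 Exact Algorithm

A *layering* of $w$ of length $m$ is an expression
$$w=\delta_1\chi_{E_1}+\dots+\delta_m\chi_{E_m},\qquad E_1\subseteq\dots\subseteq E_m\subseteq S,$$
in which every $\delta_i$ is positive and $\delta_i/\delta_{i+1}$ is an integer for $i<m$. The algorithm adds one layer per round, and it uses a cover to divide that layer between the two matroids.

> **Algorithm 1**
>
> **Input:** matroids $\mathbf M_1,\mathbf M_2$ and a layering $(\delta_i,E_i)_{i=1}^m$ of $w$.
>
> **Step 1.** Set $w_1:=0$, $w_2:=0$ and $I:=\emptyset$.
>
> **Step 2.** For $i=1,\dots,m$:
>
> - **(2-1)** Set $\mathbf N_\ell:=\mathbf M_\ell^{w_\ell}|E_i$ for $\ell=1,2$.
> - **(2-2)** Find a largest common independent set $J$ of $\mathbf N_1,\mathbf N_2$ and a cover $(A_1,A_2)$.
> - **(2-3)** Apply the exchanges of Lemma 2 to $J$ until (3) holds.
> - **(2-4)** Set $w_\ell:=w_\ell+\delta_i\chi_{A_\ell}$ for $\ell=1,2$, and set $I:=J$.
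>
> **Step 3.** Return $I$.

### 3.1 Analysis

**Lemma 3** *Suppose that Round $i$ starts with a set $I\subseteq E_i$ that is $w_\ell$-maximum in $\mathbf M_\ell$ for $\ell=1,2$. Then the following hold for $\ell=1,2$, where $w_\ell$ is the weight at the start of the round.*

*(i) $I$ is independent in $\mathbf N_\ell$, so Step (2-3) can be carried out. The set $J$ that it produces is $w_\ell$-maximum in $\mathbf M_\ell$.*

*(ii) Every largest common independent set $J$ of $\mathbf N_1,\mathbf N_2$ that is $w_\ell$-maximum in $\mathbf M_\ell$ is also $(w_\ell+\delta_i\chi_{A_\ell})$-maximum in $\mathbf M_\ell$.*

*Proof* Write $\mathbf M,\mathbf N,p,A,\delta$ for $\mathbf M_\ell,\mathbf N_\ell,w_\ell,A_\ell,\delta_i$.

(i) Extend $I$ to a base $B$ of $\mathbf M$. Since $p\ge0$ and $I$ is $p$-maximum, $B$ is $p$-maximum and $p$ vanishes on $B\setminus I$. By Lemma 1(i), $B$ is a base of $\mathbf M^p$, so $I$ is independent in $\mathbf N$.

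Now extend $J$ to a base $B'$ of $\mathbf M^p$ using elements of $B$. By (3), no element of $I\setminus J$ is used. The added elements thus lie in $B\setminus I$ and have weight zero. Hence $p(J)=p(B')$, and $J$ is $p$-maximum.

(ii) Each value of $p$ is a sum of some of $\delta_1,\dots,\delta_{i-1}$, so it is a multiple of $\delta$. Let $C$ be the base given by Lemma 1(ii). It is a base of $\mathbf M^p$, so $C\cap A$ is independent in $\mathbf N$. By (2), $|C\cap A|\le|J\cap A|$. Therefore
$$p(C)+\delta|C\cap A|\le p(J)+\delta|J\cap A|.$$
Since $C$ is $(p+\delta\chi_A)$-maximum, so is $J$. □

**Theorem 2** *Given a layering of $w$ of length $m$, Algorithm 1 solves $m$ unweighted instances and returns a maximum-weight common independent set.*

*Proof* Initially $I=\emptyset$ is $w_\ell$-maximum in $\mathbf M_\ell$ for $\ell=1,2$. Round $i$ ends with $I\subseteq E_i$, and the sets $E_i$ increase. So, by Lemma 3, every round preserves this maximality. Round $i$ also adds $\delta_i\chi_{E_i}$ to $w_1+w_2$, whence $w_1+w_2=w$ at the end. Every common independent set $K$ then satisfies
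$$w(K)=w_1(K)+w_2(K)\le w_1(I)+w_2(I)=w(I).\qquad\square$$

For integral $w$, take $m=W$, $\delta_i=1$ and $E_i=\{w\ge W+1-i\}$. This gives the reduction in Theorem 1(a).

## 4 Approximation Algorithm

We round $w$ down to a weight with a short layering. Let $\bar r$ be any upper bound on $r_*$, for instance $r$. Put $q=\lceil2/\epsilon\rceil$ and $L=\lceil\log_2\bar r\rceil$.

> **Algorithm 2**
>
> **Step 1.** Cut each of the intervals $[W/2^j,W/2^{j-1}]$ for $j=1,\dots,L$, and the interval $[0,W/2^L]$, into $q$ equal pieces. Let $W=t_1>t_2>\dots>t_{m+1}=0$ be the endpoints of the pieces.
>
> **Step 2.** Run Algorithm 1 with $\delta_i=t_i-t_{i+1}$ and $E_i=\{w\ge t_i\}$, and return its output $I$.

### 4.1 Analysis

**Theorem 3** *Algorithm 2 solves $q(L+1)=O(\epsilon^{-1}\log\bar r)$ unweighted instances and returns a $(1-\epsilon)$-approximate solution.*

*Proof* There are $m=q(L+1)$ pieces, and each ratio $\delta_i/\delta_{i+1}$ is $1$ or $2$. So $\bar w=\sum_i\delta_i\chi_{E_i}$ is a layering, and $I$ is optimal for $\bar w$ by Theorem 2.

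The value $\bar w(e)$ is $w(e)$ rounded down to the nearest $t_i$. The piece containing $w(e)$ has length at most $w(e)/q$ if it lies in one of the first $L$ intervals, and at most $W/(q\bar r)$ otherwise. Let $I^*$ be optimal for $w$. Then $|I^*|\le\bar r$, and $W\le w(I^*)$ because there are no loops. Thus
$$w(I)\ge\bar w(I)\ge\bar w(I^*)\ge w(I^*)-\frac{w(I^*)}q-\frac Wq\ge(1-\epsilon)\,w(I^*).\qquad\square$$

Taking $\bar r=r$ gives the reduction in Theorem 1(b).

## 5 Implementation of Unweighted Matroid Intersection

It remains to bound the cost of one round. We keep $S$ sorted by $w_1$ and by $w_2$. Step (2-4) updates each order by merging two sorted lists in $O(n)$ time.

In each case below, the exact and approximate bounds of Table 1 follow by multiplying by the number of rounds. As before, $\mathbf M,\mathbf N,p$ stand for $\mathbf M_\ell,\mathbf N_\ell,w_\ell$, and $I$ is the set at the start of the round.

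### 5.1 General Matroids

Since $I$ is $p$-maximum, $I\cap\{p>t\}$ is a base of $\mathbf M|\{p>t\}$ for each $t\ge0$. By (1), a set $K\subseteq E_i$ is therefore independent in $\mathbf N$ if and only if
$$(K\cap\{p=t\})\cup(I\cap\{p>t\})$$
is independent in $\mathbf M$ for every $t\in p(K)$. Suppose that $K$ is $J+e$ or $J+e-f$, where $J$ is known to be independent in $\mathbf N$. Then only $t=p(e)$ needs to be checked. Such an *exchange query* thus costs one query to $\mathbf M$, as is also observed in [7, 14].

The cover takes $O(|E_i|r)$ exchange queries. Step (2-3) makes at most $|I|$ exchanges, each found with $O(r)$ exchange queries. This gives the query bound in Theorem 1 and completes its proof.

Cunningham's algorithm [3] solves the unweighted instance with $O(|E_i|r^{1.5})$ exchange queries. So a round takes $O(\tau|E_i|r^{1.5})$ time, which gives the first row of Table 1. For integral $w$ we have $\sum_i|E_i|=w(S)$, so we also obtain the bound $O(\tau\,w(S)\,r^{1.5})$ of [14].

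### 5.2 Graphic Matroids

Each block in (1) is represented by a minor of the given graph, so $\mathbf N$ is graphic. We build its graph in $O(n+r\log r)$ time by scanning the weight classes in decreasing order and contracting each in turn. After setting aside loops and isolated vertices, it has $O(r)$ vertices.

The augmenting-path algorithm of Gabow and Xu [12] performs Step (2-2) in $O(\sqrt r\,n\log r)$ time. Its final, unsuccessful search yields the cover, and any loop of $\mathbf N_\ell$ that was set aside is put in $A_\ell$.

For Step (2-3) we use Frederickson's data structure [10]. It maintains a minimum spanning forest of a graph with $s$ edges in $O(\sqrt s)$ time per change of an edge cost. Restrict both graphs to the at most $2r$ edges of $I\cup J$. Assign cost $0$ to $I\cap J$, cost $1$ to $J\setminus I$, cost $2$ to $I\setminus J$, and cost $3$ to edges that have been exchanged out.

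Both minimum spanning forests contain $J$, and (3) holds exactly when neither contains an edge of cost $2$. If one of them contains such an edge $e$, lower the cost of $e$ to $0$. In the other forest, $e$ then displaces an edge $f$ of cost $1$ on the cycle in $J+e$. Raise the cost of $f$ to $3$. This carries out one exchange of Lemma 2, so Step (2-3) takes $O(r^{1.5})$ time in total.

A round therefore takes $O(\sqrt r\,n\log r)$ time, which gives the second row of Table 1. If $n=\Omega(r^{1.5}\log r)$, the algorithm of Gabow and Stallmann [11] reduces this to $O(\sqrt r\,n)$.

### 5.3 Linear Matroids

Gaussian elimination on an $r\times n$ matrix takes $O(nr^{\omega-1})$ operations [16]. Extend $I$ to a base $B$ and row-reduce so that the columns of $B$ form an identity matrix, with rows indexed by $B$. Since $B$ is $p$-maximum, the entry $(b,e)$ is zero when $p(b)<p(e)$. Setting the entries with $p(b)>p(e)$ to zero performs the contractions in (1), and leaves a block-diagonal representation of $\mathbf M^p$.

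Harvey's randomized algorithm [13] finds a largest common independent set of $\mathbf N_1,\mathbf N_2$ in $O(nr^{\omega-1})$ operations. Let $k$ be its size. Row-reducing with respect to this set gives its auxiliary graph, and hence a cover, within the same bound.

We replace Step (2-3) by a second call to Harvey's algorithm. By Lemma 3(ii), it suffices to find a common independent set of size $k$ that is $w_\ell$-maximum for $\ell=1,2$. By Lemma 3(i), such a set $J^*$ exists.

Let $s_\ell$ be the rank of $\{w_\ell>0\}$ in $\mathbf M_\ell$. An independent set of $\mathbf N_\ell$ has at most $s_\ell$ elements of positive $w_\ell$-weight, and it is $w_\ell$-maximum exactly when it has $s_\ell$ of them. For each $\ell$, multiply the block of value $0$, if there is one, on the left by a random matrix with $k-s_\ell$ rows. This creates no new independent set, and it allows at most $k-s_\ell$ elements of $w_\ell$-weight zero. So any common independent set of size $k$ in the modified pair is as required.

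By the Schwartz–Zippel lemma, $J^*$ remains independent in both matroids with probability at least $1-2k/|\mathbb F|$, where $\mathbb F$ is the field from which the entries are drawn. The second call then finds a suitable set. Hence a round takes $O(nr^{\omega-1})$ operations. Over a sufficiently large field, all rounds succeed with high probability.

Finally, as in [14], we replace $r$ by $r_*$ using the compression of Cheung, Kwok and Lau [2, Section 2 and Appendix A]. Given $h$, it applies a random linear map that reduces the matrix to $O(h)$ rows in $O(nr)$ operations. Any fixed independent set of at most $h$ columns stays independent with high probability.

Try $h=1,2,4,\dots$ until the compressed pair has no common independent set of size $h$. This takes $O(nr\log r_*+nr_*^{\omega-1})$ operations, and with high probability it ends with $r_*<h\le2r_*$. Now run Algorithm 1 on the compressed pair, either for $w$ or for the weight $\bar w$ of Section 4 with $\bar r=h$. Compression creates no new independent set and, with high probability, preserves a fixed optimal solution. This gives the third row of Table 1.

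## 6 Rank-Maximal Matroid Intersection

Let $\lambda\colon S\to\{1,\dots,R\}$. A common independent set $K$ is *rank-maximal* if it lexicographically maximizes the vector $(|K\cap\lambda^{-1}(i)|)_{i=1}^R$.

**Theorem 4** *A rank-maximal common independent set can be found by solving $R$ unweighted instances. For the three kinds of input in Table 1, this takes $O(Rnr^{1.5})$ independence queries, $O(R\sqrt r\,n\log r)$ time, and $O(Rnr^{\omega-1})$ field operations (Monte Carlo), respectively.*

*Proof* Take the layering with $E_i=\{\lambda\le i\}$ and $\delta_i=(n+1)^{R-i}$. In base $n+1$, the weight of $K$ has digits $|K\cap E_1|,\dots,|K\cap E_R|$. So the maximum-weight common independent sets are exactly the rank-maximal ones, and Theorem 2 applies.

The large weights need not be stored. Section 5 uses only the ordered classes of equal $w_\ell$-value, together with the knowledge of which class has value $0$. At the start of Round $i$, distinct values differ by more than $\delta_i$. Step (2-4) therefore just splits each class into its part inside $A_\ell$ followed by the rest, which takes $O(n)$ time. □
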